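# On random variate generation in constant expected time for sums over Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact generator for the sum of $n$ local terms of a Markov random field or a Markov chain. The field has finitely many spin values, lives on a graph of polynomial growth, and has strong spatial mixing. The terms have exponential moments and satisfy a local aperiodicity or smoothness condition. Given the local description of the model and the mean of the sum, the expected time in the real number model is bounded uniformly in $n$. In particular, the magnetization of the zero-field Ising model on a box with free boundary can be generated exactly in constant expected time, in any fixed dimension and at any fixed temperature above the critical one.

*Keywords:* random variate generation, natural exponential families, Markov random fields, rejection method, expected time analysis

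## 1. Introduction

A natural exponential family consists of the laws $e^{\theta\cdot x}\mu(dx)/M(\theta)$. Usually $\mu$ is the law of a sufficient statistic

$$S=X_1+\cdots+X_n,$$

and $n$ is a parameter along with $\theta$. Devroye (1993) studied the NEF-GHS family, which contains the sums of i.i.d. tilted hyperbolic secant variables. He asked that a generator be

(i) exact, and

(ii) uniformly fast, meaning that its expected time is bounded over the parameters, $n$ included.

He met both demands by using a gamma function formula for the density. Uniformly fast generators are also known for sums of uniform variables (Devroye, 1988) and for many other explicit families; see Devroye (1986), Devroye and Hill (2025) and Greaves (2026).

In the exponential families of spatial statistics and statistical physics the terms are dependent, and there is no usable formula for the density of $S$ or for $M$. The exact methods known to us generate the whole field and then add. This can be done by coupling from the past (Propp and Wilson, 1996), and in linear expected time under strong spatial mixing on graphs of subexponential growth (Feng, Guo and Yin, 2022; Anand and Jerrum, 2022). Local limit theorems and Edgeworth expansions (Dobrushin and Tirozzi, 1977; Götze and Hipp, 1983) give approximations, which Jain *et al.* (2022) use for approximate counting and sampling.

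We show that (i) and (ii) can both be met for such families, under the growth, mixing, moment and smoothness conditions of Section 2.

- Given $\mathbf ES$, the sum can be generated exactly in expected time $O(1)$, with no set-up (Theorem 1).
- If the covariance matrix is given as well, the expected number of iterations tends to one. The expected number of queries to the model is then $n^{-1/2}$, up to a power of $\log n$ (Theorem 2).
- The exponent $1/2$ is best possible, and without the mean, order $n$ queries are needed in the worst case (Theorem 3).

The constants are large, and we make no claim about speed at moderate $n$.

The construction has three stages. First, spatial mixing is turned into unbiased estimators of correlations that are exponentially small *with probability one*. These give an unbiased estimator of the ratio of the density of $S$ to a normal density, Edgeworth remainder included, which is close to one with probability one. Finally, this estimator is used in a rejection algorithm.

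Rejection with a random threshold is classical (Devroye, 1986, Chapter II), and Greaves (2026) uses unbiased estimators in a similar way to avoid gamma functions. Other borrowed tools are credited where they occur. Proofs are collected in Section 9.

## 2. The model

Let $G$ be a graph on $\{1,\dots,n\}$, and let $B_r(v)$ be the ball of radius $r$ about $v$. The field $\sigma\in\{1,\dots,q\}^n$ has probabilities proportional to $\prod_F w_F(\sigma_F)$. Here $w_F\ge0$, and the $F$ are distinct sets, each contained in a ball of radius one.

A *pinning* $\tau$ fixes the spins on some set of $|\tau|$ vertices. Under $\mathbf P^\tau$, the other spins have probabilities proportional to the product of those $w_F$ for which $F$ contains an unpinned vertex. We assume that this product is never identically zero, which is automatic for positive weights. Two pinnings *coincide* on a set if they pin the same vertices of that set, to the same values.

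Given $\sigma$, the terms $X_v\in\mathbb R^d$ are independent, and the law of $X_v$ depends only on the spins in $B_1(v)$. Most often $X_v$ is simply a function of those spins. In the *lattice case*, $X_v\in\mathbb Z^d$ and we put $\Omega=[-\pi,\pi]^d$. In the *continuous case*, $\Omega=\mathbb R^d$. For vectors, $|\cdot|$ is the maximum norm.

Fix an integer $A\ge q$. We assume the following for all $v$ and $r$.

**(A1) Growth.** $|B_r(v)|\le(r+2)^A$.

**(A2) Strong spatial mixing.** If $\tau$ and $\tau'$ coincide on $B_r(v)$, then for every spin $s$,
$$|\mathbf P^\tau\{\sigma_v=s\}-\mathbf P^{\tau'}\{\sigma_v=s\}|\le Ae^{-r/A}.$$

**(A3) Single terms.** The function $L_v(z;\sigma)=\mathbf E\{e^{z\cdot X_v}\mid\sigma\}$ exists and is bounded by $A$ for $|\Re z|\le1/A$. For real $|\theta|\le 1/A$, the conditional law of $X_v$ tilted by $e^{\theta\cdot x}$ can be generated in expected time at most $A$.

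**(A4) Local smoothness.** Given any values of the spins outside $B_A(v)$, the characteristic function of $\sum_{u\in B_{A+1}(v)}X_u$ has modulus at most $(1+|t|^2)^{-1/A}$ for $t\in\Omega$.

Arithmetic on real numbers, comparisons, truncation, elementary functions and uniform variates have unit cost. The model is accessed by *queries*. A query at $v$ returns, at unit cost, the neighbours of $v$, the sets $F$ containing $v$, a value of one such $w_F$, a value of $L_v$, or $\mathbf E\{X_v\mid\sigma\}$. A call of the generator in (A3) also counts as a query.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $A$ and $d$. They may change from line to line, and they are built into the algorithms. Put $\Lambda=\log n$. In Sections 4–6 we take $n$ larger than a suitable constant. For smaller $n$, one generates $\sigma$ by enumeration and adds the terms.

## 3. Properties of estimators

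An *estimator* of a real or complex number $y$, of *size* $b$ and *cost* $t\ge1$, is a procedure of expected time at most $t$ whose output $y^*$ satisfies
$$\mathbf Ey^*=y,\qquad |y^*|\le b.$$
The bounds $b$ and $t$ are known, and different calls are independent. When $y$ is real, we take the real part of the output. Three rules will be used throughout.

- *Products.* Multiplying independent estimators multiplies their sizes and adds their costs.
- *Averages.* A sum of $N$ terms of size $b$ has an estimator of size $Nb$: choose one term at random and multiply by $N$. Integrals are treated in the same way, by importance sampling.
- *Thinning.* An estimator of size $b$ and cost $t$ gives one of size $bt$ and cost $O(1)$: return $ty^*$ with probability $1/t$, and $0$ otherwise.

The first lemma is the Poisson estimator; see Beskos *et al.* (2006). The second is in the spirit of Nacu and Peres (2005).

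**Lemma E1** *If $y$ has an estimator of size $b$, then $e^y$ has one of size $e^b$, using on average $b$ calls. If the estimator of $y$ takes values in $[l,u]$, then $e^y$ has one with values in $[0,e^u]$, using on average $u-l$ calls.*

**Lemma E2** *Let $y\ge cb>0$ have an estimator of size $Cb$ and cost $O(1)$. Then $y$ has an estimator of cost $O(1)$ with values in $[cb/2,Cb]$. If $b=1$, then $y^{-1/2}$ and $y^{-1}$ have non-negative estimators of size and cost $O(1)$.*

## 4. Estimators for the field

Put $Y=(S-m)/\sqrt n$, where $m$ is a known vector such that

$$a=\mathbf EY\ \text{ has an estimator of size and cost }O(1).\tag{1}$$

Estimators of vectors and matrices are understood entry by entry. If $\mathbf ES$ is given, we take $m=\mathbf ES$ and $a=0$.

Let $M(z)=\mathbf Ee^{z\cdot Y}$ and $\varphi(t)=M(it)$, and let $\Sigma$ be the covariance matrix of $Y$. For real $|\theta|\le\Lambda^2$, let $\mathbf P_\theta$ be the model tilted by $e^{\theta\cdot Y}/M(\theta)$. It has the same form as the original model: the field acquires the positive factors $L_v(\theta/\sqrt n;\sigma)$, and each term is tilted. Lemmas F1–F3 hold uniformly over these tilted models.

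The first lemma uses the recursive sampler of Anand and Jerrum (2022).

**Lemma F1** *Under any pinning $\tau$, one spin can be generated in expected time $O(1+|\tau|)$. Hence $\sigma$ and $Y$ can be generated in expected time $O(n^2)$.*

The next lemma converts the inequality (A2) into an estimator. Its proof is an importance sampling form of recursive coupling (compare Goldberg, Martin and Paterson, 2005).

**Lemma F2** *Let $h$ be a function of the spins on a set $W$, with $|h|\le1$. Let $\tau,\tau'$ coincide on $B_r(w)$ for every $w\in W$. Then $\mathbf E^\tau h-\mathbf E^{\tau'}h$ has an estimator of size $C|W|e^{-cr}$. Apart from one evaluation of $h$, its cost is polynomial in $r+|W|+|\tau|+|\tau'|$.*

**Lemma F3** *Let $Z$ and $Z'$ be products of $j\ge1$ and $j'\ge1$ coordinates of terms $X_v$, repetitions allowed. Then $\mathbf EZ$ has an estimator of size $(Cj)^j$ and cost polynomial in $j$. If the vertices occurring in $Z$ are at distance more than $r+2$ from those in $Z'$, then $\operatorname{Cov}(Z,Z')$ has an estimator of size $(Cj)^j(Cj')^{j'}e^{-cr}$ and cost polynomial in $j+j'+r$.*

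**Lemma F4** *The matrix $\Sigma$ has an estimator of size and cost $O(1)$. There is a constant $C_1$ such that, for real $\theta$ with $1\le|\theta|\le\Lambda^2$, $M(\theta)$ has an estimator with values in $[0,e^{C_1|\theta|^2}]$ and cost $O(|\theta|^2)$.*

For a word $\alpha\in\{1,\dots,d\}^j$, let $\kappa_\alpha$ be the joint cumulant of $Y_{\alpha_1},\dots,Y_{\alpha_j}$. Put $J=\lceil\Lambda^3\rceil$. The next bound is of a familiar kind (Saulis and Statulevičius, 1991), but here it holds for every output of an estimator.

**Lemma F5** *For $3\le j<J$, $\kappa_\alpha$ has an estimator of size $\Lambda^{Cj}n^{1-j/2}$ and cost $\Lambda^C$.*

High frequencies are handled by the conditioning argument of Dobrushin and Tirozzi (1977).

**Lemma F6** *For $t\in\sqrt n\,\Omega$, $\varphi(t)$ has an estimator of size $(1+|t|^2/n)^{-cn}$ and cost $O(n^2)$. The eigenvalues of $\Sigma$ lie in $[c,C]$.*

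Finally, let $\mathcal E$ be the set of the $2d$ signed coordinate vectors. Partition $\mathbb R^d$ into sets $K_e$, $e\in\mathcal E$, such that $e\cdot x=|x|$ on $K_e$. For $1\le s\le\Lambda^2$ and integrable $h(Y)$,

$$\mathbf Eh(Y)=\sum_{e\in\mathcal E}M(se)\,\mathbf E_{se}\{h(Y)\exp(-s|Y|);\ Y\in K_e\}.\tag{2}$$

## 5. Evaluation of the density

In the continuous case, let $p$ be the density of $Y$. In the lattice case, put $p(x)=n^{d/2}\mathbf P\{Y=x\}$ for $x\in(\mathbb Z^d-m)/\sqrt n$. By Lemma F6, in both cases

$$p(x)=(2\pi)^{-d}\int_{\sqrt n\,\Omega}\varphi(t)e^{-it\cdot x}\,dt.\tag{3}$$

Let $\gamma$ be the normal density with mean $a$ and covariance $\Sigma$. Since $\Sigma$ is unknown, $\gamma$ too must be estimated.

**Lemma D1** *The matrix $\Sigma^{-1}$ has an estimator of size and cost $O(1)$. At cost $O(1+|x|^2)$, $\gamma(x)$ has a non-negative estimator of size $Ce^{-c|x|^2}$, and $1/\gamma(x)$ has an estimator of size $e^{C(1+|x|^2)}$.*

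Put $R=(C_1+3)\sqrt\Lambda$. The following lemma takes the place of an explicit formula for the density.

**Lemma D2** *For $|x|\le R$ in the domain of $p$,*
$$p(x)=\gamma(x)\,(1+\varepsilon(x)),$$
*where $\varepsilon(x)$ has an estimator of cost $O(1)$ and size $\eta=\Lambda^{C_2}/\sqrt n$. Here $C_2\ge1$ is a constant.*

## 6. The rejection method

In the lattice case, let $[z]$ be the point of $(\mathbb Z^d-m)/\sqrt n$ nearest to $z$. In the continuous case, let $[z]=z$. If $Z$ has density $p([z])$, then $[Z]$ is distributed as $Y$.

By Lemma D1 there are a constant $K$ and a normal density $g$, both depending only on $A$ and $d$, such that $\gamma^*([z])\le Kg(z)$ always. We reject from $g$ in the centre, and from tilted copies of the whole model in the tails. The tail step is expensive but is rarely taken.

```
Generator for S

[Set-up.]
s ← sqrt(log n),  R ← (C1 + 3)s,  N ← 2K + 2d/n^3

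[Generator.]
repeat
    generate i.i.d. uniform [0,1] random variates U, V
    Accept ← False
    if V ≤ 2K/N
    then generate Z with density g, and set X ← [Z]
         if |X| ≤ R
         then Accept ← [ 2K g(Z) U ≤ γ*(X)(1 + ε*(X)) ]
    else choose a signed coordinate vector e uniformly
         generate X distributed as Y under P_{se} (Lemma F1)
         if X ∈ K_e and |X| > R
         then Accept ← [ U/n^3 ≤ M*(se) exp(−s|X|) ]
until Accept
return m + X sqrt(n)
```

**Theorem 1** *Assume (A1)–(A4).*

*(a) Given $\mathbf ES$, a variate distributed exactly as $S$ can be generated in expected time bounded by a constant that depends only on $A$ and $d$.*

*(b) If $\mathbf ES$ is not given, the same holds for each variate after one deterministic set-up of time $\exp(O(\log^A n))$, which computes a single vector $m\in\mathbb R^d$.*

## 7. Asymptotically perfect rejection

Devroye (1993) found a generator for the symmetric GHS family whose expected number of iterations tends to one. The same can be achieved for all our models.

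**Theorem 2** *Assume (A1)–(A4), and let the mean and covariance matrix of $S$ be given. There is an exact rejection generator for $S$ with expected time $O(1)$. With $\eta=(\log n)^{C_2}/\sqrt n$ and $n\ge2$, its expected number of iterations is $1+O(\eta)$, and its expected number of queries is $O(\eta)$.*

Thus, with probability tending to one, an exact variate is returned without consulting the model. The next theorem shows that little more can be asked.

**Theorem 3** *Consider generators that are exact for all sums of $n$ independent Bernoulli $(p_v)$ variables with $1/4\le p_v\le3/4$, where a query reveals one $p_v$. These models satisfy (A1)–(A4) with a fixed $A$.*

*(a) A generator that is given only $n$ makes at least $n/4$ expected queries on some input, set-up included.*

*(b) For large $n$ divisible by $3$, a generator that is also given the mean and variance makes at least $c/\sqrt n$ expected queries on some input.*

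## 8. Special cases

**The Ising model.** Let $G$ be a box in $\mathbb Z^k$, and let $\sigma\in\{-1,1\}^n$ have probabilities proportional to
$$\exp\Big(\sum_{u\sim v}\beta_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big),\qquad 0\le\beta_{uv}\le\beta,\quad|h_v|\le H.$$
Let $\beta_c(k)$ be the critical inverse temperature of $\mathbb Z^k$.

**Corollary 1** *If $\beta<\beta_c(k)$, the magnetization $\sum_v\sigma_v$ can be generated exactly, given its mean, in expected time bounded in terms of $k$, $\beta$ and $H$. When $H=0$ the mean is zero, and nothing needs to be supplied.*

**Markov chains.** The transition matrix may change at every step.

**Corollary 2** *Let $\sigma_1,\dots,\sigma_n$ be a Markov chain on $q$ states whose initial and transition probabilities are all at least $\delta>0$. Let the functions $f_v$ be integer-valued and bounded by $H$, and let the range of each contain two consecutive integers. Given its mean, $\sum_vf_v(\sigma_v)$ can be generated exactly in expected time bounded in terms of $q$, $\delta$ and $H$.*

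**Remark: NEF-GHS terms.** A standardized NEF-GHS $(1,\lambda)$ variable has transform
$$L(z)=\frac{e^{-\lambda z/b}}{\cos(z/b)-\lambda\sin(z/b)},\qquad b=\sqrt{1+\lambda^2}.$$
For real $|\theta|\le1/2$, we have $L(\theta)\le e^{1/2}/(\cos\frac12-\frac12)<5$. Also,
$$|L(it)|^{-2}=1+b^2\sinh^2(t/b)\ge1+t^2.$$
Its tilts are affine functions of logits of beta variates, which can be generated uniformly fast. So (A3) and (A4) hold uniformly in $\lambda$, even if $\lambda$ depends on the vertex and on the nearby spins of a hidden field satisfying (A1) and (A2). For constant $\lambda$, this recovers the uniform bound of Devroye (1993) for integer $\rho=n$, without gamma functions.

## 9. Proofs

When a procedure is called a random number of times, that number is a stopping time for the calls, and costs are bounded by Wald's identity.

**Proof of Lemma E1** For the first claim, take $N$ Poisson $(b)$ and return $e^b\prod_{i\le N}(y_i^*/b)$. For the second, take $N$ Poisson $(u-l)$ and return $e^u\prod_{i\le N}(y_i^*-l)/(u-l)$. The Poisson generating function shows that both means are $e^y$.

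**Proof of Lemma E2** We use Theorem 1 of Huber (2016). If $D>1$ and $D\pi\le1-\delta$, with $D$ and $\delta>0$ known, then a Bernoulli $(D\pi)$ variate can be obtained from on average at most $9.5D/\delta$ Bernoulli $(\pi)$ variates. His algorithm does a bounded amount of other work per variate.

One call of $y^*$ gives a Bernoulli variate with mean $\pi=(Cb-y)/(2Cb)$. Take $D=2C/(C-c/2)$, so that $D\pi\le(C-c)/(C-c/2)<1$. If $I$ is Bernoulli $(D\pi)$, then $Cb-(C-c/2)bI$ has mean $y$ and lies in $[cb/2,Cb]$.

Now let $b=1$. Up to a known constant factor, $y^{-1/2}$ equals $\int_{\mathbb R} e^{-u^2y}du$. By Lemma E1, the integrand has an estimator in $[0,e^{-cu^2/2}]$ of cost $O(1+u^2)$. Draw $u$ from the density proportional to $e^{-cu^2/2}$. The product of two such estimators estimates $1/y$.

**Proof of Lemma F1** Fix a constant $\ell$ with $A^3(\ell+4)^Ae^{-\ell/A}\le1/4$. Let $v$ be unpinned, and let $\partial$ be the set of unpinned vertices of $B_{\ell+2}(v)\setminus B_\ell(v)$. For an assignment $\xi$ of spins to $\partial$, put
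$$p_\xi(s)=\mathbf P^{\tau\cup\xi}\{\sigma_v=s\},\qquad p_-(s)=\min_\xi p_\xi(s),\qquad \delta=1-\sum_sp_-(s).$$
Only factors inside $B_{\ell+2}(v)$ enter these numbers. Once $\tau$ has been read, they can therefore be computed by enumeration in time $O(1)$.

In the original model, (A2) gives $\delta\le qAe^{-\ell/A}$, and so $q|\partial|\delta\le1/4$. By (A3), $L_v(\theta/\sqrt n;\sigma)=1+O(\Lambda^2/\sqrt n)$, so tilting changes each $p_\xi(s)$ by $O(\Lambda^2/\sqrt n)$. Hence, in all the tilted models,

$$q|\partial|\delta\le1/2.\tag{4}$$

The sampler returns $s$ with probability $p_-(s)$. With the remaining probability $\delta$, it generates $\xi$ one vertex at a time by recursive calls, pinning each value as it is obtained. It then returns $s$ with probability $(p_\xi(s)-p_-(s))/\delta$ and discards $\xi$.

By (4), the expected number of calls at depth $k$ is at most $2^{-k}$. A pinning at that depth has $|\tau|+O(k)$ entries. Thus the sampler halts, in expected time $O(1+|\tau|)$.

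Let $\Delta$ be the largest total variation error of its output, over all $v$ and $\tau$. The law of $\xi$ is within $|\partial|\Delta$ of the correct one. If it were correct, the output would be correct. Hence $\Delta\le\max(\delta|\partial|)\Delta\le\Delta/2$, and $\Delta=0$.

Generating the $n$ spins in turn, and then the terms by (A3), takes expected time $O(n^2)$.

**Proof of Lemma F2** Vertices of $W$ that are pinned have the same value in both pinnings and may be dropped. Write $W=\{w_1,\dots,w_k\}$. Express both laws of $\sigma_W$ by the chain rule, and exchange one conditional probability at a time. This gives

$$\mathbf E^\tau h-\mathbf E^{\tau'}h=\sum_{i=1}^k\sum_{s=1}^q\mathbf E\{h(\xi)\,D_i(s)\},\tag{5}$$

where
$$D_i(s)=\mathbf P^{\tau\cup\xi_{<i}}\{\sigma_{w_i}=s\}-\mathbf P^{\tau'\cup\xi_{<i}}\{\sigma_{w_i}=s\}.$$
In the term $(i,s)$, the spins $\xi_{<i}$ are drawn under $\tau$, we set $\xi_i=s$, and $\xi_{>i}$ is drawn under $\tau'\cup\xi_{\le i}$. Lemma F1 generates all of these.

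We claim that if $\tau,\tau'$ coincide on $B_r(v)$, then $\mathbf P^\tau\{\sigma_v=s\}-\mathbf P^{\tau'}\{\sigma_v=s\}$ has an estimator of size $2^{-\lfloor r/(\ell+2)\rfloor}$. If $v$ is pinned, return $0$. If $r<\ell+2$, generate the spin under each pinning and subtract the indicators.

Otherwise $\partial$, $p_\xi$ and $p_-$ are the same for both pinnings. The difference is then the left side of (5), with
$$W=\partial,\qquad h(\xi)=p_\xi(s)-p_-(s)\in[0,\delta].$$
Choose one term of (5) at random and generate $\xi$. The two pinnings in $D_i$ coincide on $B_{r-\ell-2}(w_i)$, so $D_i$ can be estimated by induction. Its estimator is multiplied by at most $q|\partial|\delta\le1/2$. This proves the claim.

Each level makes one recursive call, generates $O(1)$ spins and adds $O(1)$ pins, so the cost is polynomial. Applying (5) once more, to the given $h$, proves the lemma.

**Proof of Lemma F3** The transforms of the tilted terms are bounded by $2A$ for $|\Re z|\le1/(2A)$. Write $Z=Z_1\cdots Z_j$, and let $u_1,\dots,u_j$ be independent and uniform on the circle of radius $1/(2Aj)$ in $\mathbb C$. By Cauchy's formula, $\mathbf E\{Z\mid\sigma\}$ is the mean over $u$ of
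$$h_u(\sigma)=\frac{\mathbf E\{\exp(\sum_i u_iZ_i)\mid\sigma\}}{u_1\cdots u_j}.$$
The numerator is a product of at most $j$ values of the transforms. So $h_u$ is computable, $|h_u|\le(Cj)^j$, and $h_u$ depends only on the spins in the union $W$ of the unit balls about the vertices of $Z$. Generating $u$ and $\sigma_W$ estimates $\mathbf EZ$.

Define $h'_{u'}$ and $W'$ for $Z'$ in the same way. Conditional independence of the terms gives
$$\operatorname{Cov}(Z,Z')=\mathbf E\{h'_{u'}(\tau)\,(\mathbf E^\tau h_u-\mathbf E^\emptyset h_u)\},$$
where the pinning $\tau$ is distributed as $\sigma_{W'}$. The sets $W$ and $W'$ are at distance more than $r$, so Lemma F2 applies. The factor $C|W|=O(j)$ is absorbed in $(Cj)^j$.

**Proof of Lemma F4** The covariance matrix of $Y$ under $\mathbf P_\theta$ is
$$\Sigma_\theta=\frac1n\sum_u\sum_{r\ge0}\ \sum_{v:\ \operatorname{dist}(u,v)=r}\operatorname{Cov}_\theta(X_u,X_v),$$
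since different components of $G$ are independent. By Lemma F3, a term at distance $r$ has an estimator of size $Ce^{-cr}$. For $r\le2$, use the first part of that lemma.

Choose $u$ uniformly, and choose $r$ with probability proportional to $e^{-cr/2}$. List the vertices at distance $r$ from $u$ and choose $v$ uniformly among them, returning $0$ if there are none. Divide the estimate of the term by the probability of choosing $r$ and $v$. By (A1), the size is at most $C\sup_r(r+2)^Ae^{-cr/2}=O(1)$. Given $r$, the cost is polynomial in $r$, so the overall cost is $O(1)$.

Next,
$$\log M(\theta)=\theta\cdot a+\int_0^1(1-u)\,\theta^T\Sigma_{u\theta}\,\theta\,du.$$
By (1), this has an estimator of size $C_1|\theta|^2$ and cost $O(1)$. Apply the second part of Lemma E1.

**Proof of Lemma F5** By multilinearity,
$$\kappa_\alpha=n^{-j/2}\sum_{v_1,\dots,v_j}\kappa(Z_1,\dots,Z_j),$$
where $Z_i$ is coordinate $\alpha_i$ of $X_{v_i}$. Furthermore,

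$$\kappa(Z_1,\dots,Z_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}m_b,\qquad m_b=\mathbf E\prod_{i\in b}Z_i,\tag{6}$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$. Encode a partition by the map that sends each index to the least element of its block. We average over all $j^j$ maps, returning $0$ for those that are not codes. By Lemma F3, (6) has an estimator of size $j^jj!(Cj)^j\le\Lambda^{Cj}$ and cost $\Lambda^C$.

Put $r=\lceil\Lambda^5\rceil$, and join $i$ to $i'$ when $\operatorname{dist}(v_i,v_{i'})\le r+2$. By (A1), this graph can be found in time $\Lambda^C$. We split the sum over tuples according to whether the graph is connected.

*Connected tuples.* Take the breadth-first spanning tree rooted at $1$, with ties broken by index. Encode the tuple by $v_1$ and, for each $i>1$, by the parent $i'$ of $i$ and the rank of $v_i$ in $B_{r+2}(v_{i'})$. There are at most $n(j(r+4)^A)^{j-1}\le n\Lambda^{Cj}$ strings of this form. Choose one uniformly, and return $0$ unless it is the code of a connected tuple. Decoding and checking take time $\Lambda^C$. So the sum over connected tuples has an estimator of size $n\Lambda^{Cj}$.

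*Disconnected tuples.* Let $I$ be the component of $1$. Replacing every $m_b$ in (6) by $m_{b\cap I}m_{b\setminus I}$ gives a joint cumulant of two independent non-empty groups, which is zero. Subtract this expression from (6), and make the replacement one block at a time. Each resulting product has a factor $m_b-m_{b\cap I}m_{b\setminus I}$. That factor is either zero or a covariance covered by Lemma F3. Thus (6) has an estimator of size $\Lambda^{Cj}e^{-cr}$ and cost $\Lambda^C$.

Choose one of the $n^j$ tuples uniformly, and return $0$ if it is connected. The sum over disconnected tuples then has an estimator of size $n^j\Lambda^{Cj}e^{-cr}\le1$, because $j<J$.

**Proof of Lemma F6** Greedily select vertices at mutual distances more than $2A+2$. By (A1), there are at least $cn$ of them. Generate $\sigma$, and condition on the spins outside the balls $B_A(v)$ about the selected vertices.

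No factor or term involves two of these balls. Hence the sums $\sum_{u\in B_{A+1}(v)}X_u$, over selected $v$, and all remaining terms are conditionally independent. The conditional characteristic function of $Y$ is therefore a product of $O(n)$ factors, each computable by bounded enumeration. It is unbiased for $\varphi(t)$, and (A4) bounds its modulus by $(1+|t|^2/n)^{-cn}$.

The same bound holds for $|\varphi(t)|$. Letting $t\to0$ gives $t^T\Sigma t\ge2c|t|^2$. The upper bound on the eigenvalues follows from Lemma F4.

**Proof of Lemma D1** The determinant and cofactors of $\Sigma$ are fixed polynomials in its entries, and $\det\Sigma\ge c$. Lemmas F4 and E2 give estimators of size and cost $O(1)$ for $\Sigma^{-1}$, for $(\det\Sigma)^{-1/2}$, and hence for $(\det\Sigma)^{1/2}$. The estimator of $(\det\Sigma)^{-1/2}$ is non-negative.

Let $Q=\frac12(x-a)^T\Sigma^{-1}(x-a)$. Then $Q+1\ge c(1+|x|^2)$, and $Q+1$ has an estimator of size $C(1+|x|^2)$ and cost $O(1)$. Apply Lemma E2 with $b=1+|x|^2$, and then Lemma E1 to $-Q$ and to $Q$.

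**Proof of Lemma D2** Call a quantity *negligible* if it has an estimator of size $e^{-c\Lambda^2}$ and cost $n^{O(1)}$.

*Step 1: the Edgeworth polynomial.* Write $z_\alpha=z_{\alpha_1}\cdots z_{\alpha_j}$, and $|\alpha|=j$ for the length of a word. Near zero,
$$\log M(z)=a\cdot z+\tfrac12z^T\Sigma z+\sum_{|\alpha|\ge3}\frac{\kappa_\alpha z_\alpha}{|\alpha|!}.$$
Let
$$P(z)=1+\sum_{3\le|\alpha|<J}b_\alpha z_\alpha$$
be the Taylor polynomial of the exponential of the last sum. Here $b_\alpha$ is the sum of $(1/k!)\prod_i\kappa_{\alpha^i}/|\alpha^i|!$ over all ways of cutting $\alpha$ into consecutive words $\alpha^1,\dots,\alpha^k$ of length at least three.

There are at most $2^{|\alpha|}$ cuttings, and $n^{1-j/2}\le n^{-j/6}$ for $j\ge3$. By Lemma F5, $b_\alpha$ has an estimator of size $\omega^{|\alpha|}$ and cost $\Lambda^C$, where $\omega=\Lambda^Cn^{-1/6}$.

Choose one random word of each length. Since $d\omega\le1/J$, this gives an estimator of $P(z)$, for any complex $z$, with cost $\Lambda^C$ and size

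$$\sum_{j<J}(|z|/J)^j\le e^{|z|}.\tag{7}$$

Put $\psi(t)=\exp(ia\cdot t-\frac12t^T\Sigma t)\,P(it)$. Then $\psi$ and $\varphi$ have the same Taylor polynomial $T$ of degree $J-1$.

By (7) and Lemma E1, $\psi(t)$ has an estimator of size $e^{C(1+|t|^2)}$ for complex $t$. For real $t\ne0$, first apply Lemma E2 to $t^T\Sigma t$ with $b=|t|^2$. This gives size $e^{C|t|-c|t|^2}$. Both costs are $O(\Lambda^C+|t|^2)$.

*Step 2: the main term.* The inverse Fourier transform of $\psi$ is $\gamma(x)(1+\varepsilon_0(x))$, where
$$\varepsilon_0(x)=\sum_{3\le|\alpha|<J}b_\alpha H_\alpha(x),\qquad H_\alpha=(-1)^{|\alpha|}\frac{\partial_\alpha\gamma}{\gamma}.$$
For $|\alpha|=j$, $H_\alpha$ is a sum over the involutions of $\{1,\dots,j\}$. A transposition $(i,k)$ contributes the factor $-(\Sigma^{-1})_{\alpha_i\alpha_k}$, and a fixed point $i$ contributes $(\Sigma^{-1}(x-a))_{\alpha_i}$.

Average over all $j^j$ maps, returning $0$ for those that are not involutions. By Lemma D1, this estimates $H_\alpha(x)$ with size $(Cj(1+R))^j$ and cost $O(j)$. Therefore $\varepsilon_0(x)$ has an estimator of cost $\Lambda^C$ and size
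$$\sum_{j\ge3}(\Lambda^Cn^{-1/6})^j\le2\Lambda^{3C}n^{-1/2}.$$

*Step 3: low frequencies.* Let $t$ be real with $|t|\le\Lambda$. Then $\varphi(t)-T(t)=\mathbf Eh(Y)$, where $h(x)$ is the remainder of the Taylor series of $e^{it\cdot x}$. We have
$$|h(x)|\le\frac{|t\cdot x|^J}{J!}\le2^{-J}e^{2|t\cdot x|}\le2^{-J}e^{2d\Lambda|x|}.$$
Use (2) with $s=2d\Lambda$, together with Lemmas F1 and F4. This estimates $\varphi(t)-T(t)$ with size $2^{-J}e^{C\Lambda^2}$ and cost $O(n^2)$.

By Cauchy's formula, $\psi(t)-T(t)$ is the mean of
$$\frac{\psi(\zeta t)\,\zeta^{-J}}{1-1/\zeta}$$
for $\zeta$ uniform on the circle $|\zeta|=2$. By Step 1, it too has an estimator of size $2^{-J}e^{C\Lambda^2}$. Since $J\ge\Lambda^3$, the difference $\varphi(t)-\psi(t)$ is negligible, uniformly in $t$. So is the integral of $(\varphi(t)-\psi(t))e^{-it\cdot x}$ over $|t|\le\Lambda$.

*Step 4: high frequencies.* For $|t|>\Lambda$ and large $n$, the size in Lemma F6 satisfies
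$$(1+|t|^2/n)^{-cn}\le(1+\Lambda^2/n)^{-cn/2}\prod_{i=1}^d(1+t_i^2/n)^{-1}.$$
Take the $t_i/\sqrt n$ to be independent Cauchy variates. Importance sampling then shows that the part of (3) with $|t|>\Lambda$ is negligible.

For $|t|>\Lambda$, the estimator of $\psi(t)$ has size at most $e^{-c\Lambda^2}e^{-c|t|^2}$, with a smaller $c$. Taking $t$ normal shows that the integral of $\psi(t)e^{-it\cdot x}$ over this region is negligible as well.

*Step 5: conclusion.* By (3) and Steps 3 and 4, $p(x)-\gamma(x)(1+\varepsilon_0(x))$ is negligible. For $|x|\le R$, Lemma D1 estimates $1/\gamma(x)$ with size $n^{O(1)}$. Hence $\varepsilon(x)-\varepsilon_0(x)$ is negligible. After thinning, its estimator has cost $O(1)$ and size at most $1/n$. Thinning the estimator of $\varepsilon_0(x)$ multiplies its size by a power of $\Lambda$. The sum of the two is the required estimator.

**Proof of Theorem 1** We prove that the generator is exact and uniformly fast whenever (1) holds. This includes (a).

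For large $n$ we have $\eta\le1$, so
$$0\le\gamma^*(X)(1+\varepsilon^*(X))\le2Kg(Z).$$
The two estimators are independent given $Z$, so their product has conditional mean $p(X)$. For a Borel set $B$, one iteration therefore accepts a point of $B$ through the first branch with probability
$$\frac1N\int p([z])\,\mathbf 1\{[z]\in B,\ |[z]|\le R\}\,dz=\frac1N\mathbf P\{Y\in B,\ |Y|\le R\}.$$

In the second branch, when $|X|>R$,
$$0\le M^*(se)\exp(-s|X|)\le\exp(C_1\Lambda-(C_1+3)\Lambda)=n^{-3}.$$
Each $e$ is chosen with overall probability $n^{-3}/N$. By (2), this branch accepts a point of $B$ with probability $N^{-1}\mathbf P\{Y\in B,\ |Y|>R\}$.

Adding the two, we see that the accepted $X$ is distributed as $Y$, and that the expected number of iterations is $N=O(1)$. The first branch has expected cost $O(1+\mathbf E|Z|^2)=O(1)$. The second has cost $O(n^2)$ and probability $O(n^{-3})$. This proves (a).

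For (b), let $r=\lceil C\Lambda\rceil$ with $C$ large, and let $\tau_v$ pin all of $B_{r+2}(v)\setminus B_r(v)$ to spin $1$. Compute $m_v=\mathbf E^{\tau_v}X_v$ by enumerating the spins in $B_r(v)$, and put $m=\sum_vm_v$. This takes time $\exp(O(\Lambda^A))$.

The function $\mathbf E\{X_v\mid\sigma\}$ is bounded by (A3). The pinning $\tau_v$ coincides with the empty pinning on $B_{r-1}(w)$ for each $w\in B_1(v)$. So Lemma F2 estimates $\mathbf EX_v-m_v$ with size $1/n$ and cost $\Lambda^C$. Choosing $v$ at random estimates $a$ with size $n^{-1/2}$, and thinning gives (1).

**Proof of Theorem 2** Now $\gamma$ is known. In the generator, take $g=\gamma$ and $\gamma^*=\gamma$, and replace $2K$ by $1+3\eta$.

For $|X|\le R$ we have $\gamma(X)/\gamma(Z)=1+O(R/\sqrt n)$. Thus, for large $n$,
$$1-3\eta\le\frac{\gamma(X)(1+\varepsilon^*(X))}{\gamma(Z)}\le1+3\eta.$$
The previous proof applies with $N=1+3\eta+2d/n^3$.

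Add a quick acceptance step: if $|X|\le R$ and $(1+3\eta)U\le1-3\eta$, accept without calling $\varepsilon^*$. This does not change the output. The first branch now consults the model with probability $O(\eta)$, at expected cost $O(1)$. The second contributes $O(1/n)$ expected queries per iteration.

**Proof of Theorem 3** Take $G$ without edges. Conditions (A1)–(A3) are clear. Condition (A4) follows from
$$|1-p+pe^{it}|^2=1-2p(1-p)(1-\cos t)\le\exp(-4p(1-p)t^2/\pi^2),\qquad|t|\le\pi.\tag{8}$$

(a) Let the $p_v$ be independent and uniform on $\{1/4,3/4\}$. Unconditionally, the output $S$ is binomial $(n,1/2)$. Let $Q$ be the number of distinct vertices queried, and let $W$ be the sum of $p_v-1/2$ over them. Each newly revealed $p_v$ is independent of the past, so $\mathbf EW^2=\mathbf EQ/16$.

Given the whole run, the unrevealed $p_v$ have mean $1/2$. Exactness gives $\mathbf E\{S\mid p_1,\dots,p_n\}=\sum p_v$. Hence
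$$\mathbf E\{(S-n/2)W\}=\mathbf E\Big\{(S-n/2)\sum_v(p_v-1/2)\Big\}=\frac n{16}.$$
By the Cauchy–Schwarz inequality, $(n/16)^2\le(n/4)\,\mathbf EQ/16$. Thus $\mathbf EQ\ge n/4$.

(b) Let the $p_v$ repeat the pattern $(3/4,3/8,3/8)$, and compare this with the input $1-p_v$. The two sums have the same mean and variance, and their third cumulants are $\pm n/128$.

For $Y=(S-n/2)/\sqrt n$, Taylor's theorem gives
$$\log\mathbf Ee^{iY}=-\tfrac12\operatorname{Var}Y\mp\frac{i}{768\sqrt n}+O(1/n).$$
The two values of $\mathbf E\sin Y$ therefore differ by at least $c/\sqrt n$, and so do the two laws in total variation. The generator behaves identically on both inputs until its first query. It must therefore make a query with probability at least $c/\sqrt n$.

**Proof of Corollary 1** Take $X_v=(1+\sigma_v)/2$. Conditions (A1) and (A3) are clear. Given all other spins, each value of $\sigma_v$ has probability bounded below, so (8) gives (A4).

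For (A2), let two pinnings coincide on $B_r(v)$. By monotonicity, both means of $\sigma_v$ lie between those obtained by keeping the pins inside $B_r(v)$ and setting all spins outside it to $-1$, or all to $+1$.

Ding, Song and Sun (2023) proved that, for a ferromagnetic Ising model on a finite graph, the gap between the plus and minus boundary means of a spin is largest when all external fields vanish. Pins act as infinite fields and are covered by this statement. By Griffiths' inequality, the zero-field gap is at most that of the homogeneous model on the full ball of radius $r$ in $\mathbb Z^k$.

For $\beta<\beta_c(k)$, the mean of the central spin under plus boundary conditions decays exponentially in $r$ (Aizenman, Barsky and Fernández, 1987; in this form, Duminil-Copin, Raoufi and Tassion, 2019). This gives (A2), and Theorem 1 applies.

**Proof of Corollary 2** Let $G$ be the path. Conditions (A1) and (A3) are clear. Given all other states, each value of $\sigma_v$ has probability at least $\delta^2/q$. The conditional law of $f_v(\sigma_v)$ thus contains a shifted Bernoulli $(1/2)$ component of weight $2\delta^2/q$, and (8) gives (A4).

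Under a pinning, the law of an unpinned $\sigma_v$ is proportional to the entrywise product of two vectors, one from each side of $v$. Suppose that two pinnings coincide on $B_r(v)$. If a pin or an end of the path occurs in this ball on one side, the vectors from that side agree up to a scalar.

Otherwise they are the images of two positive vectors under the same $r$ matrices, all with entries in $[\delta,1]$. Such matrices have images of bounded diameter in Hilbert's projective metric, and they contract that metric by a factor less than one that depends only on $\delta$ (Birkhoff, 1957). This gives (A2), and Theorem 1 applies.
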